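# On the Failure of Feature Learning in Flow Matching under Minibatch Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

When the data have one hidden non-Gaussian direction, a cubic neuron trained by flow matching near the data endpoint recovers it under both the independent coupling and the population optimal-transport (OT) coupling. Practice uses minibatch OT, which moves from the first coupling to the second as the batch size $n$ grows. We ask whether feature learning interpolates as well, and show that it does not. In large support dimension $r$, and for every $2\le n\le\exp(r^{1/10})$, we compute the leading nonlinear term of the endpoint velocity on any fixed number of coordinates. It is a radial cubic field of size $\sqrt{\log n}\,r^{-3/2}$ that does not depend on the feature, and its coefficient comes from the Gaussian random assignment problem. This spurious field controls training. For light-tailed features, such as a uniform one, gradient flow makes the neuron exactly orthogonal to the feature with probability tending to one. For a class of heavy-tailed features, alignment occurs after a time of order $r^3\log r/\log n$, whose leading constant we determine. Population OT needs time of order $r^2$.

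## 1 Introduction

Flow matching regresses a velocity field on segments that join noise to data (Lipman et al., 2023). The coupling of the two ends decides which regression problem is solved. Anonymous (2026) compared two couplings for data on an $r$-dimensional subspace with one non-Gaussian direction, the *feature*. As the flow time $t$ approaches one, the nonlinear part of the velocity vanishes under independent coupling and persists under population OT. A cubic neuron learns the feature in both cases, in times of order $r^2(1-t)^{-2}$ and $r^2$, respectively.

Population OT is rarely available. Implementations instead draw $n$ noise samples and $n$ data samples and match them optimally (Pooladian et al., 2023; Tong et al., 2024). This *minibatch OT* coupling is independent for $n=1$ and converges to population OT as $n\to\infty$. One would therefore expect it to restore part of the endpoint signal. What nonlinear signal does it actually supply, and does that signal lead to the feature?

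We find that the leading signal is created by the matching itself. In high dimension, the partner of a data point responds more to the direction of that point than to its length. This partial normalization is nonlinear, and it is much stronger than any nonlinearity inherited from the data. Our contributions are as follows.

- We expand the endpoint velocity to cubic order, uniformly over $2\le n\le\exp(r^{1/10})$ (Theorem 1). Its nonlinear part is $\frac12\chi_nr^{-3/2}\|y\|^2y$ for every feature distribution in our class. The constant $\chi_n$ is positive for all $n\ge2$ and is asymptotic to $\sqrt{2\log n}$ (Proposition 1).
- We compute the loss of a cubic neuron as a function of its alignment (Theorem 2). For a uniform feature, the feature is the *worst* direction on the support, and the best directions are orthogonal to it.
- We analyze joint gradient flow (Theorem 3). Under a fourth-moment inequality, the alignment converges to zero. This includes targets whose feature is learned both at $n=1$ and at $n=\infty$. For a class of targets with the reverse inequality, we obtain the sharp alignment time.

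## 2 Related Work

**Minibatch couplings.** Boïté et al. (2026) study the law of a minibatch-matched pair and prove its convergence to the OT plan. They and Jeon (2026) give rates for discrete targets, and Fukumizu et al. (2026) prove convergence of the velocity for manifold targets. These results fix the dimension and let $n$ grow. We let the dimension grow, and to our knowledge the nonlinear part of the velocity has not been identified in this regime. Zhang et al. (2025) report empirical benefits from very large batches. Höppe et al. (2026) find a $\log N/d$ signal fraction for a different, closed-form coupling of $N$ points in dimension $d$. These findings suggest a weak signal. We show that the signal can also point away from the feature.

**Feature learning.** The target, the predictor, the removal of the best linear fit, and the coordinates for the gradient flow are those of Anonymous (2026), whose theory treats only the two population couplings. Bardone et al. (2026) analyze hidden directions in diffusion models, where the noise is independent. Correlating data with $\|y\|^2y$ to detect kurtosis is classical in blind source separation (Cardoso, 1989). Here that field appears unintentionally as a regression target.

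**Random assignment and Gaussian maxima.** Removing one point from a matching is the cavity method (Mézard & Parisi, 1986; Aldous, 2001). The optimum of the Gaussian assignment problem is asymptotically $\sqrt{2\log n}$ per row (Mordant & Segers, 2021; Lifshits & Tadevosian, 2021). We also need its curvature in the scale of one column. Our Lemma A.1 is a higher-order, integrated version of derivative bounds of Bentkus (1990) and Fang et al. (2023). Like the latter, it uses the normal-cone argument of Nazarov (2003).

## 3 Feature Learning under Minibatch OT

We first identify the nonlinear signal, then the loss it induces, and finally the training dynamics.

### 3.1 Problem setup

**Target model.** Let $A\in\mathbb R^{D\times r}$ have orthonormal columns spanning $\mathcal M$, and let $u\in\mathbb R^r$ be a unit vector. The source is $X_0\sim\mathcal N(0,I_D)$. The target is $X_1=AY$, where $Y$ has the law of $Z+\rho H(u^\top Z)u$ for $Z\sim\mathcal N(0,I_r)$ and a fixed $\rho>0$. The feature coordinate $W=u^\top Y$ has the law of $S+\rho H(S)$ with $S\sim\mathcal N(0,1)$.

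**Assumption 3.1.** The link $H$ is $C^1$, odd and nonzero, with $\mathbb E[SH(S)]=0$ and $|H(s)|\le C(1+|s|)^3$. The map $s\mapsto s+\rho H(s)$ is nondecreasing.

Compared with Anonymous (2026), we add oddness and the growth bound. Write
$$q=\mathbb EW^2,\qquad\mu_j=\mathbb EW^j,\qquad\beta=\mu_4-q^2,\qquad D_3=\mu_6-\mu_4^2/q .$$
Then $q>1$. Also $\beta,D_3>0$, because the support of $W$ is a nontrivial interval.

**Minibatch coupling.** Draw $n$ sources and $n$ targets independently, match them to minimize the total squared distance, and let $(X_0,X_1)$ be a uniformly chosen matched pair. The matching is almost surely unique and maximizes the total inner product. Put $X=A^\top X_0$ and $U=Y-X$. The normal component of $X_0$ does not affect the matching, so it is independent of $(X,Y)$. The law of $(X,Y)$ is invariant under orthogonal maps that fix $u$.

**Predictor and training.** At a fixed $t<1$, the input is $X_t=(1-t)X_0+tX_1$ and the loss is $\mathcal J=\frac12\mathbb E\|\widehat v(X_t)-(X_1-X_0)\|^2$. We keep the predictor that Anonymous (2026) uses for independent coupling, so only the pairing changes:
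$$\widehat v(x)=-\frac{(I-BB^\top)x}{1-t}+B(\ell_tI+K)B^\top x+Ba\,\mathrm{He}_3(w^\top B^\top x/\sigma_t).$$
Here $\sigma_t^2=(1-t)^2+t^2$, $\ell_t=(2t-1)/\sigma_t^2$ and $\mathrm{He}_3(z)=z^3-3z$. The parameters are $B\in\mathbb R^{D\times r}$, $K\in\mathbb R^{r\times r}$ and $a,w\in\mathbb R^r$. They follow Euclidean gradient flow in training time $s$, projected onto the constraints $B^\top B=I$ and $\|w\|=1$. When $B$ spans $\mathcal M$, the normal velocity is fitted exactly, and the remaining loss is also defined at $t=1$.

**Asymptotics.** Limits are taken as $r\to\infty$, along arbitrary batch sizes with
$$2\le n\le\exp(r^{1/10}).\tag{1}$$
We write $L=\log n$. Constants do not depend on $n,r,D$ unless stated otherwise.

### 3.2 How minibatch matching changes the population velocity

Let $(Z_{ij})$ be an $n\times n$ matrix of independent standard Gaussians. Scale its first column and define
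$$h_n(\sigma)=\mathbb E\max_{\pi\in\mathfrak S_n}\Big\{\sigma Z_{\pi(1)1}+\sum_{j\ge2}Z_{\pi(j)j}\Big\},\qquad\chi_n=h_n'(1)-h_n''(1),\qquad\lambda=\frac{\chi_n}{2r^{3/2}} .$$

**Proposition 1 (The assignment constant).** For every $n\ge2$, $\chi_n>0$. Moreover, $\chi_2=(8\pi)^{-1/2}$, and $\chi_n\sim\sqrt{2\log n}$ as $n\to\infty$.

**Theorem 1 (Universal radial nonlinearity).** Suppose Assumption 3.1 and (1) hold. Let $\mathcal V\ni u$ be a subspace of fixed dimension $k$, and let $Y_{\mathcal V}$ be the projection of $Y$ onto it. There is a linear map $M$ of $\mathcal V$, with $\|M\|=O(L^{3/2}r^{-1/2})$, such that uniformly in $y\in\mathcal V$,
$$\mathbb E[U\mid Y_{\mathcal V}=y]=(I-M)y+\lambda\|y\|^2y+o(\lambda)(1+\|y\|^4).\tag{2}$$

*Sketch of the derivation.* For large $n$, the partner of a target has a component of about $\sqrt{2L}$ along it, almost regardless of the target's length. This suggests $\mathbb E[X\mid Y]\approx\sqrt{2L}\,Y/\|Y\|$. Substituting $\|Y\|^2\approx r+\|y\|^2$ gives (2).

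For the proof, we remove one target. Its partner then maximizes a shifted Gaussian vector whose covariance is entrywise close to the identity. Derivatives of the expected maximum cost only powers of $L$, even when $n>r$ and the covariance is singular. Gaussian integration by parts shows that the fourth derivative is isotropic to leading order. Appendices A.1–A.3 prove both statements. □

Any fixed number of first-layer neurons sees the input through such a subspace, so (2) is not specific to the cubic activation. It also shows how little of the nonlinear signal lies along the feature.

**Corollary 1 (Endpoint signal energies).** Under the same assumptions,
$$\min_{b\in\mathbb R}\mathbb E\big(\mathbb E[u^\top U\mid W]-bW\big)^2\sim\frac{D_3\chi_n^2}{4r^3},\qquad\min_{N\in\mathbb R^{r\times r}}\mathbb E\big\|\mathbb E[U\mid Y]-NY\big\|^2\ge(1-o(1))\frac{\chi_n^2}{2r}.$$

Under the two population couplings, only the coordinate $W$ carries nonlinear signal. Under minibatch OT, its share is $O(r^{-2})$.

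### 3.3 The loss as a function of alignment

Set $B=A$ and $m=u^\top w$. Let the *gain* $\mathcal G_t(m)$ be the best linear loss minus $\min_{K,a}\mathcal J$. Define
$$(\nu_0,\dots,\nu_3)=(6,\,18q,\,9\beta,\,D_3),\qquad(\gamma_0,\dots,\gamma_3)=\Big(6,\ \frac{2\mu_4}{q},\ \beta+\frac{4qD_3}{3\beta},\ D_3\Big),$$
$$\mathcal P(x)=\frac{\sum_{j=0}^3\gamma_j\nu_jx^j(1-x)^{3-j}}{\sum_{j=0}^3\nu_jx^j(1-x)^{3-j}} .$$

**Theorem 2 (Loss on the true support).** Suppose Assumption 3.1 and (1) hold and $1-t=o(\lambda)$. As a function of $x=m^2$, $2\mathcal G_t/\lambda^2$ converges to $\mathcal P$ in $C^1[0,1]$, and
$$\mathcal P'(0)=6(\mu_4-3q).\tag{3}$$
If $\gamma_0>\gamma_1>\gamma_2>\gamma_3$, then for large $r$ the gain is strictly decreasing in $|m|$, so every minimizer on the true support has $w\perp u$. If all three inequalities are reversed, the gain is strictly increasing.

*Sketch of the derivation.* The field $\|y\|^2y$ has no preferred direction, but the input law does. A neuron on a Gaussian direction gains about $6\lambda^2/2$, and a neuron on the feature gains about $D_3\lambda^2/2$. The cube of a light-tailed variable is nearly linear, so $D_3$ can be much smaller than six. Appendix A.4 treats intermediate directions. □

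**Three links.** The following examples are taken from Anonymous (2026). Let $\Phi$ be the standard normal distribution function.

- For $W=2\sqrt\pi(\Phi(S)-\frac12)$, which is uniform on $[-\sqrt\pi,\sqrt\pi]$, the sequence
$$(\gamma_j)=\Big(6,\frac{6\pi}5,\frac{64\pi^2}{315},\frac{4\pi^3}{175}\Big)\approx(6,\,3.77,\,2.01,\,0.71)$$
is decreasing. In particular, $\mu_4<3q$.
- For $H(s)=\sin s-e^{-1/2}s$, we have $\mu_4-3q=-4e^{-1/2}\rho+O(\rho^2)$, which is negative for small $\rho$.
- For $H=\mathrm{He}_3$, the sequence $(\gamma_j)=6+\rho\,(0,48,120,216)+O(\rho^2)$ is increasing for small $\rho$.

### 3.4 Joint support and feature learning

Since $\mathcal P(0)>0$, the neuron can improve on the linear loss without finding the feature. We therefore measure learning directly, by
$$m_s=(Au)^\top B_sw_s,\qquad T=\inf\{s\ge1:m_s^2\ge1/2\}.$$
The restriction $s\ge1$ discards the short initial phase in which the support moves.

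**Theorem 3 (Failure and slow recovery).** Suppose Assumption 3.1 and (1) hold. Initialize $K_0=0$ and $a_0=0$, with $w_0$ uniform on the sphere and independent of $B_0$. Suppose first that $B_0$ spans $\mathcal M$, which is automatic when $D=r$.

**(a)** If $\mu_4<3q$ and $1-t=o(r^{-1/2}L^{-5/2})$, then with probability tending to one,
$$\sup_{s\ge1}|m_s|\le\frac{\log r}{\sqrt r},\qquad\lim_{s\to\infty}m_s=0,\qquad T=\infty .$$

**(b)** If $\gamma_0<\gamma_1<\gamma_2<\gamma_3$ and $1-t=o(\lambda)$, then in probability,
$$\frac{\chi_n^2\,T}{r^3\log r}\longrightarrow\frac{2}{9(\mu_4-3q)} .$$

If instead $B_0$ is uniform among $D\times r$ matrices with orthonormal columns, both conclusions hold for $t_0\le t<1$, with a deterministic threshold $t_0=t_0(D,r,n,H,\rho)<1$. In case (a), also $B_sB_s^\top\to AA^\top$ with probability tending to one.

*Sketch of the derivation.* The weights $K,a$ relax quickly, moving the alignment by much less than its initial size $r^{-1/2}$. Afterward, small alignments satisfy $\dot m\approx9\lambda^2(\mu_4-3q)m$. A negative coefficient traps the neuron. With a positive coefficient, the alignment must grow by a factor of order $\sqrt r$, which gives (b). Appendix B contains the proof. □

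**Comparison with the population couplings.** Theorem 2 of Anonymous (2026) assumes that $1+\rho H'>0$, and that $\mu_4-3q^2$ and $\mu_4/q-\mathbb E[SW^3]$ are nonzero, where $W=S+\rho H(S)$. It gives $|m_s|\to1$ under both independent coupling and population OT, with high probability for large $r$ and $t$ near one. For the uniform feature, the two constants are $-2\pi^2/15$ and $3\pi/5-6\arcsin(1/3)$, both negative. Near the endpoint, this feature is therefore **learned at $n=1$, learned at $n=\infty$, and missed at every batch size in (1)**.

## 4 Discussion and Limitations

**Conclusions.** For feature learning near the endpoint, minibatch OT does not lie between the two population couplings. It adds a radial signal of its own, and fitting that signal can drive a neuron away from the feature. Larger batches within (1) only rescale the signal. Nonlinear loss reduction under minibatch OT is thus not, by itself, evidence that structure in the data has been learned.

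**Limitations.** We assume a symmetric feature and isotropic Gaussian variation in the other support directions. The exponent $1/10$ is not optimized, and we do not locate the batch size at which population behavior returns. Theorem 3 concerns one neuron at one flow time, and its two cases do not cover every link. Sharing features with earlier flow times may remove the trap. We make no claim about generation quality, or about the image experiments of Anonymous (2026), which use other networks and error measures.

## A Proofs

### A.1 Derivatives of Gaussian maxima

Let $\xi\sim\mathcal N(0,\Gamma)$ in $\mathbb R^n$, with $\delta_\Gamma:=\max_{i,j}|(\Gamma-I)_{ij}|\le1/12$. Put $F(x)=\mathbb P(\xi\le x)$. For a tensor, $\|\cdot\|_1$ is the sum of the absolute values of its entries.

**Lemma A.1.** If $\Gamma$ is nonsingular, then for $1\le p\le6$ and all $b\in\mathbb R^n$,
$$\int_{\mathbb R}\|\nabla^pF(s\mathbf 1-b)\|_1\,ds\le CL^{(p-1)/2}.$$

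*Proof.* For an index set $J$ with $1\le|J|\le6$, the principal block $\Gamma_J$ has eigenvalues in $[1/2,3/2]$. Let $\phi_J$ be the density of $\xi_J$. Differentiating $F$ once in each coordinate of $J$ gives
$$F_J(x)=\phi_J(x_J)\,\mathbb P(\xi_{J^c}\le x_{J^c}\mid\xi_J=x_J)\ge0 .$$
For $i\notin J$, $\partial_iF_J=F_{J\cup i}$. For $i\in J$, the Gaussian conditioning formula gives
$$\partial_iF_J=-(\Gamma_J^{-1}x_J)_iF_J-\sum_{l\notin J}(\Gamma_{lJ}\Gamma_J^{-1})_iF_{J\cup l}.$$
Thus each derivative of order $p$ is a combination of the $F_J$, with polynomial coefficients in $x_J$ of degree at most $p-|J|$. In one differentiation, a term in $F_J$ arises only from $F_J$ or some $F_{J\setminus l}$, and only through an index in $J$. There are boundedly many such choices, so induction gives
$$\|\nabla^pF(x)\|_1\le C\sum_{1\le|J|\le p}(1+\|x_J\|)^{p-|J|}F_J(x).\tag{4}$$

Set $x=s\mathbf 1-b$ and $R=10\sqrt L$. A term of (4) with $\|x_J\|>R$ is at most $Ce^{-R^2/6}e^{-\|x_J\|^2/12}$. There are $O(n^6)$ terms, so these contribute $O(1)$ to the integral.

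For the other terms, consider
$$N_J=\{z+\Gamma_{\cdot J}\tau:\ z\le x,\ z_J=x_J,\ \tau\in(0,1/R)^J\}.$$
The projection of such a point onto $\{z\le x\}$, in the norm defined by $\Gamma^{-1}$, is $z$. The point therefore determines $\tau$ and $J$, so the sets $N_J$ are disjoint. Since $\xi_J$ is independent of $\xi_{J^c}-\Gamma_{J^cJ}\Gamma_J^{-1}\xi_J$, for $\|x_J\|\le R$ we have
$$\mathbb P(\xi\in N_J)=F_J(x)\det\Gamma_J\int_{(0,1/R)^J}e^{-x_J^\top\tau-\tau^\top\Gamma_J\tau/2}\,d\tau\ge cR^{-|J|}F_J(x).$$
On $N_J$ we have $0<\max_i(\xi_i-x_i)\le2/R$, where positivity follows from $\tau^\top\Gamma_J\tau>0$. The remaining terms of (4) therefore sum to at most
$$CR^p\,\mathbb P\big(s<\max_i(\xi_i+b_i)\le s+2/R\big).$$
Integrating over $s$ gives $CR^{p-1}$. □

Let $g_\Gamma(b)=\mathbb E\max_i(\xi_i+b_i)$, and let $\mathcal L_{\Gamma,b}$ be the joint law of the maximizing index and the maximum. Write $g=g_I$.

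**Lemma A.2.** Even if $\Gamma$ is singular, $g_\Gamma\in C^5$ and
$$\|\nabla^pg_\Gamma\|_1\le CL^{(p-1)/2}\qquad(1\le p\le5),\tag{5}$$
$$\|\nabla^4g_\Gamma(b')-\nabla^4g(b)\|_1\le C\big(L^{5/2}\delta_\Gamma+L^2\|b'-b\|_\infty\big),\tag{6}$$
$$d_{\rm TV}(\mathcal L_{\Gamma,b'},\mathcal L_{I,b})\le C\big(L\delta_\Gamma+L^{1/2}\|b'-b\|_\infty\big).\tag{7}$$

*Proof.* For nonsingular $\Gamma$, the law $\mathcal L_{\Gamma,b}$ has density $(i,s)\mapsto\partial_iF(s\mathbf 1-b)$, and its integral over $s$ is $\partial_ig_\Gamma(b)$. Lemma A.1 gives (5), including $p=6$. Along $\Gamma_\theta=I+\theta(\Gamma-I)$ we have $\partial_\theta F=\frac12\sum_{ij}(\Gamma-I)_{ij}\partial_{ij}F$. Interpolating in the covariance and in the shift, and applying Lemma A.1, gives (6) and (7).

For singular $\Gamma$, let $\theta\uparrow1$. The sixth-derivative bound and the Arzelà–Ascoli theorem give local $C^5$ convergence of $g_{\Gamma_\theta}$. The maximizer is almost surely unique, since $\operatorname{Var}(\xi_i-\xi_j)>0$ for $i\ne j$. Hence the laws converge weakly, and (7) follows from lower semicontinuity of total variation. □

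### A.2 Removing one target

Put $d=r-k$. In support coordinates, write source $i$ as $(S_i,\tilde S_i)$ and target $j$ as $(V_j,\tilde V_j)$, according to $\mathcal V\oplus\mathcal V^\perp$. Let $c_{ij}$ be their inner product divided by $\sqrt d$. Let $b_i$ be the largest total $c$-weight of a matching between the sources other than $i$ and the targets $2,\dots,n$. Define
$$b_i(y)=b_i+\frac{S_i^\top y}{\sqrt d},\qquad\xi_i=\frac{\tilde S_i^\top\tilde V_1}{\sqrt d},\qquad\Gamma_{ij}=\frac{\tilde S_i^\top\tilde S_j}{d}.$$
Target 1 is matched to $i_*=\arg\max_i(\xi_i+b_i(V_1))$. By exchangeability, this pair has the law of $(X,Y)$. Given everything except $\tilde V_1$, we have $\xi\sim\mathcal N(0,\Gamma)$.

Bernstein's inequality gives $\mathbb P(\delta_\Gamma>x)\le2n^2e^{-cdx^2}$ for $x\le1$. Thus $\mathcal A=\{\delta_\Gamma\le1/12\}$ fails with probability $O(e^{-cr})$. In every fixed moment norm,
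$$\delta_\Gamma\mathbf 1_{\mathcal A}=O(\sqrt{L/r}),\qquad S_*:=\max_i\|S_i\|=O(L^{1/2}),\qquad V_*:=\max_j\|V_j\|=O(L^{3/2}).\tag{8}$$
For any fixed polynomial $f$, uniformly in $y$,
$$\mathbb E[f(X_{\mathcal V})\mid Y_{\mathcal V}=y]=\mathbb E\Big[\mathbf 1_{\mathcal A}\sum_if(S_i)\,\partial_ig_\Gamma(b(y))\Big]+O(e^{-cr}).\tag{9}$$
In particular, $\mathbb E[X_{\mathcal V}\mid Y_{\mathcal V}=y]=\nabla\Psi(y)+O(e^{-cr})$, where
$$\Psi(y)=\sqrt d\ \mathbb E[\mathbf 1_{\mathcal A}\,g_\Gamma(b(y))].$$
Negating all $S_i$ and $V_j$ preserves $b$, $\Gamma$ and, since $H$ is odd, the joint law. Hence $\Psi$ is even. By (5) and (8), $M=\nabla^2\Psi(0)$ has norm $O(L^{3/2}r^{-1/2})$.

**The fourth derivative.** Fix a unit vector $v\in\mathcal V$ and put $s_i=S_i^\top v$. Let subscripts on $g$ denote derivatives. By (5), (6) and (8),
$$d^{3/2}\partial_v^4\Psi(y)=\mathbb E\sum_{i,j,l,m}g_{ijlm}(b)s_is_js_ls_m+O\big(L^5r^{-1/2}(1+\|y\|)\big).$$
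The vector $b$ depends on the $s_i$. However, a source appears at most once in any matching, so $|\partial b_p/\partial s_i|\le V_*/\sqrt d$ for all $p,i$. Gaussian integration by parts in $s_i$ turns the expectation into
$$3\,\mathbb E\sum g_{iilm}(b)s_ls_m+\mathbb E\sum g_{ijlmp}(b)\frac{\partial b_p}{\partial s_i}s_js_ls_m .$$
The second term is at most $CL^2\,\mathbb E[V_*S_*^3]/\sqrt d=O(L^5r^{-1/2})$ in absolute value. A second integration by parts, in $s_l$, gives
$$d^{3/2}\partial_v^4\Psi(y)=-3\chi_{n,r}+O\big(L^5r^{-1/2}(1+\|y\|)\big),\qquad\chi_{n,r}:=-\mathbb E\,\Delta^2g(b).$$
Since $\partial_v^4\|y\|^4=24$ and $\Psi$ is even, polarization and Taylor's formula yield
$$\nabla\Psi(y)=My-\frac{\chi_{n,r}}{2d^{3/2}}\|y\|^2y+O\big(L^5r^{-2}(1+\|y\|^4)\big).\tag{10}$$

### A.3 Proofs of Proposition 1 and Theorem 1

Let $f(z)=\max_P(\langle P,z\rangle+c_P)$ be a finite maximum of affine functions, and let $\phi$ be the standard Gaussian density. When the optimality cells of $P$ and $Q$ share a facet, let $\omega_{PQ}$ be surface measure on that facet multiplied by $\phi/\|P-Q\|$. The gradient jumps by $P-Q$ across the facet, so in distributions
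$$\phi\,\nabla^2f=\sum_{\{P,Q\}}(P-Q)^{\otimes2}\,\omega_{PQ}.$$
For a coordinate projection $\Pi$ and a standard Gaussian $Z$, put $h(\sigma)=\mathbb Ef(\sigma\Pi Z+(I-\Pi)Z)$. Then
$$h'(1)=\sum\int\|\Pi(P-Q)\|^2\,d\omega_{PQ},\qquad h''(1)=\sum\int\langle\Pi(P-Q),z\rangle^2\,d\omega_{PQ}.\tag{11}$$
For smooth functions, the corresponding Hessian identities are Gaussian integration by parts and the chain rule. Mollification gives (11).

**Positivity.** Let $P$ range over permutation matrices with $c_P=0$, and let $\Pi$ select column 1, so that $h=h_n$. If $P$ and $Q$ are both optimal, each cycle on which they differ has zero net weight. Cells sharing a facet therefore differ on a single cycle, of some length $\ell\le n$. Only cycles through column 1 contribute to (11), and for these $\|\Pi(P-Q)\|^2=2$.

After normalization, $\omega_{PQ}$ is a standard Gaussian on $(P-Q)^\perp$ conditioned on a convex set. Rotating the rows and columns around the cycle preserves this measure. It cyclically permutes the $\ell$ column contributions to $\langle P-Q,z\rangle=0$, so each contribution has mean zero.

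By the Brascamp–Lieb inequality, a standard Gaussian conditioned on a convex set has covariance at most the identity. The projection of $\Pi(P-Q)$ onto $(P-Q)^\perp$ has squared norm $2-2/\ell$. Hence (11) gives $h_n''(1)\le(1-1/n)h_n'(1)$, and $\chi_n\ge h_n'(1)/n>0$. The value of $\chi_2$ follows from $h_2(\sigma)=\sqrt{(1+\sigma^2)/\pi}$.

**Few matched edges are light.** Let $n\to\infty$ subject to (1). Put $\tau_n=\sqrt{2L}$ and $n'=\lceil nL^{-3/2}\rceil$, and fix $x>0$. Call an entry $c_{ij}$ *light* if $c_{ij}<\tau_n-x$.

With probability $1-O(1/n)$, the sources satisfy $\delta_\Gamma\le C\sqrt{L/r}$ and $S_*\le C\sqrt L$. Condition on such sources and fix $n'$ rows. By (7), a given column is light in all these rows with probability at most
$$\Phi(\tau_n-x)^{n'}+O(L^{3/2}r^{-1/2})=O(L^{-7/2}).$$
Here we used $r\ge L^{10}$ and $n'(1-\Phi(\tau_n-x))\ge e^{x\tau_n/2}$ for large $n$. The columns are conditionally independent. The probability that some $n'\times n'$ submatrix is entirely light is thus at most
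$$\binom n{n'}^2(CL^{-7/2})^{n'}\le(Ce^2L^{-1/2})^{n'}\le2^{-n'}.$$

Suppose the optimal matching has $2n'$ light edges, relabeled as $(j,j)$. On their indices, draw an arc $i\to j$ when $c_{ij}$ is not light. A directed cycle would improve the matching, so this graph is acyclic. In a topological order, the last $n'$ rows and first $n'$ columns form an entirely light submatrix. Exchangeability now gives
$$\mathbb P(c_{i_*1}<\tau_n-x)=O(L^{-3/2}).\tag{12}$$

**Large batches.** Let $Z\sim\mathcal N(0,I_n)$ be independent of $b$. Put $h_b(\sigma)=\mathbb E_Z\max_i(\sigma Z_i+b_i)$. Let $i'$ be the maximizer at $\sigma=1$, and set $\zeta=Z_{i'}$. The heat equation gives
$$-\Delta^2g(b)=h_b'(1)-h_b''(1),\qquad\mathbb Eh_b'(1)=\mathbb E\zeta.\tag{13}$$
Both $\zeta$ and $c_{i_*1}$ equal a maximum minus the value of $b$ at the maximizer. By (7) and (8), their laws differ by $O(L^{-7/2})$ in total variation. Hence (12) also holds for $\zeta$.

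Apply (11) to $h_b$, using $(z_i-z_j)^2\le2(z_i-\tau_n)^2+2(z_j-\tau_n)^2$. Since $\sum_{j\ne i}\omega_{ij}=\phi\,\partial_i\mathbf 1_{\{i'=i\}}$, integration by parts gives
$$0\le\mathbb Eh_b''(1)\le2\,\mathbb E\big[\zeta(\zeta-\tau_n)^2-2(\zeta-\tau_n)\big].$$
Put $Z_*=\max_iZ_i$. We have $\zeta\le Z_*$ and $\mathbb E\zeta^2=O(L)$, as well as the standard fact $\mathbb E|Z_*-\tau_n|^3\to0$. Splitting at $\tau_n-x$ yields
$$\mathbb E|\zeta-\tau_n|\le x+o(1)+O(L^{1/2}L^{-3/4}),$$
$$\mathbb E[\zeta(\zeta-\tau_n)^2]\le\tau_n^3\,O(L^{-3/2})+\mathbb E\big[|Z_*|\big(x^2+(Z_*-\tau_n)^2\big)\big]=\tau_n(x^2+o(1)).$$
In the second bound we dropped the negative contribution from $\zeta<0$. Letting $x\downarrow0$ proves $\chi_{n,r}\sim\tau_n$.

**Completion.** For fixed $n$ and $r\to\infty$, the central limit theorem shows that $(c_{ij})$ converges in law to independent standard Gaussians. The function $\Delta^2g$ is bounded and continuous, so (13) gives $\chi_{n,r}\to\chi_n$. Choosing $r$ large enough for each $n$ now gives $\chi_n\sim\tau_n$, which proves Proposition 1.

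Every sequence in (1) has a subsequence on which $n$ is constant or diverges. Therefore $\chi_{n,r}/\chi_n\to1$ throughout (1). Since $\chi_n\asymp\sqrt L$, we have $L^5r^{-2}=O(\lambda r^{-1/20})$. Reflection in $\mathcal V$ shows that $\mathbb E[U\mid Y_{\mathcal V}]$ lies in $\mathcal V$. Equation (10) now proves Theorem 1. □

### A.4 Cubic correlations and the loss on the true support

Write $\alpha=1-t$ and $Y_t=\alpha X+tY$. Let $N_tY_t$ be the best linear predictor of $X$ from $Y_t$. By symmetry, $N_t$ has eigenvector $u$ and is scalar on $u^\perp$. Theorem 1 gives $\|N_t\|=O(\alpha+L^{3/2}r^{-1/2})$ for small $\alpha$. Since $U=(Y_t-X)/t$, the label residual after the best linear fit is
$$\eta_t=-(X-N_tY_t)/t .$$
Take a unit vector $e\perp u$, and put $\mathcal V=\operatorname{span}(u,e)$ and $w=mu+\bar me$. Reflection symmetry gives scalars $k_j=k_j(t)$ such that
$$\mathbb E[\eta_t(w^\top Y_t)^3]=(k_3m^3+k_1m\bar m^2)u+(k_2m^2\bar m+k_0\bar m^3)e.\tag{14}$$

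**Lemma A.3.** If $\alpha=o(r^{-1/2}L^{-5/2})$, then
$$(k_0,k_1,k_2)=\lambda(6,6q,3\beta)+o(\lambda),\qquad k_3=\lambda D_3+o(\lambda)+O(\alpha).$$

*Proof.* First take $t=1$ and put $G=e^\top Y$. The functions
$$\psi_0=G^3-3G,\qquad\psi_1=W(G^2-1),\qquad\psi_2=(W^2-q)G,\qquad\psi_3=W^3-\mu_4W/q$$
are orthogonal to each other and to linear functions. Their squared norms are $6,2q,\beta,D_3$. Removing the linear projection from (2) gives, with the error measured in mean square,
$$\mathbb E[\eta_1\mid W,G]=\lambda\{(\psi_3+\psi_1)u+(\psi_2+\psi_0)e\}+o(\lambda).\tag{15}$$
Modulo linear functions,
$$(w^\top Y)^3=m^3\psi_3+3m^2\bar m\psi_2+3m\bar m^2\psi_1+\bar m^3\psi_0.\tag{16}$$
This proves the claim at $t=1$. Bounded moments give $k_3(t)=k_3(1)+O(\alpha)$.

The other coefficients require a finer estimate. Since $\eta_t$ is uncorrelated with $Y_t$, the moment (14) equals the corresponding fourth cumulant. Let $\mathcal C_j$ be the joint cumulant tensor of $j$ copies of $X_{\mathcal V}$ and $4-j$ copies of $Y_{\mathcal V}$. Then $\mathcal C_4=0$, and $\mathcal C_0$ is a multiple of $u^{\otimes4}$. Since $X=N_1Y-\eta_1$, the tensor $\mathcal C_1$ equals $-\mathbb E[\eta_1\otimes Y_{\mathcal V}^{\otimes3}]=O(\lambda)$ up to a multiple of $u^{\otimes4}$.

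For a quadratic monomial $f$, the main term of (9) is even in $y$, and its Hessian is $O(L^3/r)$ by (5) and (8). For a cubic monomial, it is odd and has gradient $O(L^{5/2}r^{-1/2})$. Together with $\mathbb E[X_{\mathcal V}Y_{\mathcal V}^\top]=O(L^{3/2}r^{-1/2})$, these bounds give
$$\mathcal C_2=O(L^3/r),\qquad\mathcal C_3=O(L^{5/2}r^{-1/2}).$$
Expand the cumulant in (14) multilinearly. Multiples of $u^{\otimes4}$ affect only $k_3$. The other coefficients differ from their endpoint values by
$$O\big(\alpha\lambda+\alpha L^3/r+\alpha^2L^{5/2}r^{-1/2}\big)=o(\lambda).\qquad\square$$

*Proof of Theorem 2.* Up to scale and a linear term, the neuron is $(w^\top Y_t)^3$. Let $\mathcal D_t(x)$ be the mean square of this cube after removal of its linear projection, where $x=m^2$. It is a sextic form in $(m,\bar m)$ that is even in $\bar m$, hence a cubic polynomial in $x$. By (16), its coefficients are within $O(\alpha)$ of those of $\sum_j\nu_jx^j(1-x)^{3-j}$. Least squares and (14) give the exact formula
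$$\mathcal G_t=\frac{x\,(k_3x+k_1(1-x))^2+(1-x)\,(k_2x+k_0(1-x))^2}{2\mathcal D_t(x)}.\tag{17}$$
By Lemma A.3, the numerator divided by $\lambda^2$ converges coefficientwise to
$$36(1-x)^3+36\mu_4\,x(1-x)^2+(9\beta^2+12qD_3)\,x^2(1-x)+D_3^2x^3 .$$
These coefficients are $\gamma_j\nu_j$, which proves the $C^1$ convergence. Finally,
$$\mathcal P'(x)=\mathcal D_1(x)^{-2}\sum_{i<j}\nu_i\nu_j(j-i)(\gamma_j-\gamma_i)\,x^{i+j-1}(1-x)^{5-i-j}.$$
This gives (3). If $(\gamma_j)$ is strictly monotone, then $\mathcal P'$ has the corresponding strict sign on all of $[0,1]$. □

*Proof of Corollary 1.* The first claim is Theorem 1 with $k=1$. For the second, put $\tilde Y=Y-Wu$. Averaging $k_0=\mathbb E[(e^\top\eta_1)(e^\top Y)^3]$ over unit vectors $e\perp u$ gives
$$\mathbb E\big\langle\eta_1,(\|\tilde Y\|^2-r-1)\tilde Y\big\rangle=k_0(r^2-1)/3 .$$
The test field has mean squared norm $2(r^2-1)$. Cauchy–Schwarz gives the lower bound $k_0^2(r^2-1)/18\sim\chi_n^2/(2r)$. □

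## B Joint Support and Feature Learning

We prove Theorem 3 using the moving frame of Anonymous (2026, Appendix B.3). Factor $B=\bar BO$, with $O$ orthogonal, $O_0=I$ and $\bar B^\top\dot{\bar B}=0$. Replace $(K,a,w)$ by $\Theta=(OKO^\top,Oa,Ow)$, keeping the old names. This leaves the predictor unchanged, and the chain rule gives
$$\dot{\bar B}=-(I-\bar B\bar B^\top)\nabla_{\bar B}\mathcal J,\qquad\dot\Theta=-(I+R_\Theta R_\Theta^*)\operatorname{grad}_\Theta\mathcal J.\tag{18}$$
Here $R_\Theta\Omega=(\Omega K-K\Omega,\Omega a,\Omega w)$ for skew-symmetric $\Omega$. These identities hold for every coupling. Our loss is invariant under reflection in $\mathcal M$, so $\dot{\bar B}=0$ whenever $\bar B$ spans $\mathcal M$.

### B.1 Dynamics on the true support

Choose coordinates with $\bar B=A$. We allow $t=1$ in this subsection. Write $w_0=u\sin\varphi_0+e\cos\varphi_0$ with $e\perp u$ and $|\varphi_0|<\pi/2$. Then $\sqrt r\,\varphi_0$ converges in law to $\mathcal N(0,1)$.

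**Reduction to a plane.** Orthogonal maps that fix $\mathcal V=\operatorname{span}(u,e)$ pointwise preserve both (18) and the initial condition. Hence $a,w\in\mathcal V$ and $K=K_{\mathcal V}\oplus\kappa I$ at all times. The scalar $\kappa$ decouples and converges to its least-squares value.

Put $\theta=(K_{\mathcal V},a)\in\mathbb R^6$ and $w=u\sin\varphi+e\cos\varphi$. Let $\mathsf R\theta$ be the action on $\theta$ of $\Omega=ue^\top-eu^\top$. Since $\|\Omega\|_F^2=2$, (18) becomes
$$\dot\theta=-\nabla_\theta\mathcal J+\omega\,\mathsf R\theta,\qquad\dot\varphi=-\partial_\varphi\mathcal J+\omega,\qquad\omega=-\tfrac12\big(\langle\mathsf R\theta,\nabla_\theta\mathcal J\rangle+\partial_\varphi\mathcal J\big).\tag{19}$$

Write $\mathcal G(\varphi)=\mathcal G_t(\sin\varphi)$. In case (a), Lemma A.3 gives $k_3=o(\lambda r)$. We can therefore choose $\varphi_r\le(\log r)/(2\sqrt r)$ such that $\sqrt r\,\varphi_r\to\infty$ and $k_3\varphi_r^2=o(\lambda)$. We restrict attention to $|\varphi|\le2\varphi_r$. Differentiating (17) gives, uniformly on this range,
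$$\mathcal G'(\varphi)=\lambda^2\big(6(\mu_4-3q)+o(1)\big)\varphi.\tag{20}$$
In case (b) we do not restrict the angle. In both cases, the correlation (14) and its $\varphi$-derivative are $O(\lambda)$, and $\mathcal G'=O(\lambda^2)$.

**Tracking the optimal weights.** Put $\epsilon=L^{3/2}r^{-1/2}$, so that $\epsilon^2\le r^{-7/10}$. Up to a term that depends only on $\kappa$,
$$\mathcal J=-\mathcal G(\varphi)+\tfrac12z^\top\mathsf Q(\varphi)z,\qquad z=\theta-\theta^*(\varphi),$$
where $\theta^*$ denotes the optimal weights. The matrix $\mathsf Q$ consists of two copies of the Gram matrix of the two linear features and the neuron. It satisfies $cI\preceq\mathsf Q\preceq CI$ and $\|\mathsf Q'\|\le C$, because the moments are bounded and $\mathcal D_t$ is bounded below.

The best linear fit has $K=(I-N_t)/t-\ell_tI$, of operator norm $O(\epsilon)$. The weights $\theta^*$ differ from this fit by $\mathsf Q^{-1}$ applied to the residual correlation. Hence $\|\theta^*\|=O(\epsilon)$ and $\|\partial_\varphi\theta^*\|=O(\lambda)$.

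Initially $\|z\|=O(\epsilon)$. While this bound holds, (19) gives
$$\dot\varphi=\tfrac32\mathcal G'(\varphi)+O(\epsilon\|z\|),\qquad\dot z=-\mathsf Qz+O(\epsilon\lambda^2+\epsilon^2\|z\|).$$
Thus $\|z_s\|\le\|z_0\|e^{-cs}+C\epsilon\lambda^2$, so the bound persists while the angle stays in range. Consequently,
$$\dot\varphi=\tfrac32\mathcal G'(\varphi)+O(\epsilon^2\lambda^2)+O(\epsilon^2e^{-cs}).$$
Subtracting the integral of the last term from $\varphi$ gives a function $\tilde\varphi$ with
$$\tilde\varphi_0=\varphi_0,\qquad|\tilde\varphi-\varphi|\le C\epsilon^2,\qquad\dot{\tilde\varphi}=\tfrac32\mathcal G'(\varphi)+O(\epsilon^2\lambda^2).\tag{21}$$

**Case (a).** With probability tending to one, $|\varphi_0|\le\varphi_r$. By (20) and (21), $|\tilde\varphi|$ decreases whenever it exceeds a fixed multiple of $\epsilon^2$. Therefore $|\varphi_s|\le\varphi_r+O(\epsilon^2)<2\varphi_r$ for all $s$.

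The trajectory is bounded and $-\dot{\mathcal J}\ge\|\operatorname{grad}_\Theta\mathcal J\|^2$, so every limit point is stationary. At a stationary point, $z=0$ and $\mathcal G'(\varphi)=0$. By (20), $\varphi=0$. This proves (a).

**Case (b).** By symmetry, assume $\varphi_0>0$. With probability tending to one, $1/\log r\le\sqrt r\,\varphi_0\le\log r$, and hence $\epsilon^2=o(\varphi_0)$. Since $\mathcal P'$ is bounded below by a positive constant, Theorem 2 and (21) give
$$\dot{\tilde\varphi}=\big(\tfrac32+o(1)\big)\lambda^2\,\mathcal P'(\sin^2\tilde\varphi)\sin\tilde\varphi\cos\tilde\varphi$$
uniformly for $\varphi_0\le\tilde\varphi\le2\pi/5$. The time for $\varphi$ to reach any fixed angle in $(0,\pi/3]$ is therefore
$$(1+o(1))\frac{2\log(1/\varphi_0)}{3\lambda^2\mathcal P'(0)}=(1+o(1))\frac{2r^3\log r}{9\chi_n^2(\mu_4-3q)}.\tag{22}$$
The angle $\pi/4$ gives (b).

### B.2 Unknown support

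Fix $D,r,n$ and let $\alpha\downarrow0$. Constants may now depend on these parameters and on a bound for the weights. We adapt the support-contraction argument of Anonymous (2026, Appendix B.4).

**Support contraction.** Put $\Sigma=\mathbb EX_1X_1^\top$. The identity $X_1-X_0+X_t/\alpha=X_1/\alpha$ gives
$$\mathcal J=\frac{\operatorname{tr}((I-\bar B\bar B^\top)\Sigma)}{2\alpha^2}+\mathcal F_t(\bar B,\Theta),$$
where $\mathcal F_t$ is the loss within the span of $\bar B$. It is polynomial in the parameters, with coefficients continuous up to $t=1$.

In the fast time $\xi=s/\alpha^2$, the system (18) is an $O(\alpha^2)$ perturbation of $\bar B'=(I-\bar B\bar B^\top)\Sigma\bar B$, $\Theta'=0$. The unperturbed span is that of $e^{\xi\Sigma}B_0$. Since $A^\top B_0$ is almost surely invertible, this span converges exponentially to $\mathcal M$. The unperturbed $\bar B$ therefore converges to a basis $B_\infty$ of $\mathcal M$ that depends only on $B_0$.

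Let $E=(I-AA^\top)\bar B$. By reflection symmetry, $(I-\bar B\bar B^\top)\nabla_{\bar B}\mathcal F_t=O(\|E\|_F)$. Thus
$$\dot E=-\alpha^{-2}E\,\bar B^\top\Sigma\bar B+O(\|E\|_F),\qquad\|\dot{\bar B}\|_F\le C\alpha^{-2}\|E\|_F .$$
Near the true support, $\bar B^\top\Sigma\bar B\succeq I/2$. So $\|E\|_F$ decays at rate at least $1/(4\alpha^2)$, and the total remaining displacement of $\bar B$ is $O(\|E\|_F)$.

It follows that, for small $\alpha$, $\bar B$ enters any prescribed neighborhood of $B_\infty$ in time $O(\alpha^2)$. It stays there while the weights are bounded. By Grönwall's inequality, $\Theta$ converges on compact time intervals to the $t=1$ flow of Appendix B.1. That flow starts from zero weights and the direction $B_\infty w_0$, which is uniform on the unit sphere of $\mathcal M$.

**Case (b).** For $t$ near one, $T$ lies between the times at which the limiting flow reaches the angles $\pi/5$ and $\pi/3$. Both satisfy (22).

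**Case (a).** Work on the event that the limiting flow is trapped. Its loss converges to the value $J_*$ given by optimal weights at $m=0$. Put $m_*=\sin(2\varphi_r)$. By (20), there is $\iota>0$ such that all points on the true support with $|m|=m_*$ have endpoint loss at least $J_*+3\iota$.

Choose $s_1\ge1$ at which the limiting loss is below $J_*+\iota$. For $t$ near one, the full loss at $s_1$ is also below $J_*+\iota$, because its support term is $O(\alpha^{-2}e^{-c/\alpha^2})$. Moreover, $|m_s|<m_*$ on $[1,s_1]$.

The feature Gram matrix is uniformly positive definite near $B_\infty$. The decreasing loss therefore bounds the weights, which in turn keeps $\bar B$ near $B_\infty$ for all later times. By continuity, $\mathcal J\ge\mathcal F_t\ge J_*+2\iota$ at points of this bounded region with $|m|=m_*$. Hence $|m_s|<m_*$ for all $s\ge1$, and $E\to0$. Every limit point is stationary on the true support, so (20) gives $m_s\to0$.

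The required closeness of $t$ to one is locally uniform in the initialization. Discarding a further event of probability at most $1/r$ gives a deterministic threshold $t_0$. This completes the proof of Theorem 3. □
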